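# Sparsify, Pad, Shuffle: Private Aggregation with a Small Cover Is Always Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning protocols in the shuffle model save messages by sparsification. Each user sends a few terms of its update, and these are hidden among dummies or among the messages of other users. A general protocol has far more freedom: its messages may be arbitrarily long and correlated, and its analyzer may be any function. We prove that this freedom gains nothing when the population is polynomially larger than the dimension and the number $M$ of messages that a user needs in order to hide. From any such protocol with $k$ messages per user, we extract a dictionary of $\tilde O(Mk^2)$ vectors in which the updates are $k$-sparse, modulo a large number, with essentially the error of the protocol. Conversely, every dictionary gives a $k$-message protocol that adds only the noise of the curator's Gaussian mechanism. For every class of updates, and with no loss in $k$, this characterizes when $k$ messages reach curator accuracy in this regime. It also gives lower bounds far above the input length. With $M=d^4$, some $d$-dimensional updates that are described by $O(\log d)$ bits need $\Theta(d/\log d)$ messages.

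## Introduction

One round of federated learning (FL) adds up the model updates of $n$ users. A trusted curator can release this sum under differential privacy with an error that does not grow with $n$. The shuffle model (Bittau et al. 2017; Cheu et al. 2019; Erlingsson et al. 2019) aims at the same accuracy using only an anonymous channel. Its main cost is the number of messages per user.

FLAME (Liu et al. 2021) proposed a recipe for high-dimensional updates. Each user keeps its top $k$ coordinates, and the shuffler pads the reports with dummies. Later work settled the case of unstructured updates. For arbitrary unit vectors in $\mathbb R^d$, curator accuracy takes $\tilde\Theta(\min(n\epsilon^2,d))$ messages, where the lower bound is for unbiased or summing analyzers (Chen et al. 2023; Asi et al. 2024). Any saving must therefore come from structure in the updates.

However, it is not known which structure a protocol can use. Sparsity is one candidate, and a short description is a much weaker one. The lower bound of Asi et al. cannot tell them apart. It counts the $k$-subsets of the shuffled messages, so it never exceeds the number of bits in an input. We answer the question with the following contributions.

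- **Every protocol is a sparsifier (Theorem 2).** Suppose that a user's $k$ messages can be hidden among $M$ others, and that a polynomially larger population is summed with mean squared error $V$ per user. Then there is a dictionary, of size nearly linear in $M$, in which the updates have $k$-term modular approximations with error about $V$. We assume nothing about message length, unbiasedness, or the form of the analyzer.
- **Every sparsifier is a protocol (Theorem 1).** A simple protocol, SS-Dict, runs any dictionary with $k$ messages and Gaussian-mechanism noise.
- **A characterization (Theorem 3).** For polynomial $M$ and large polynomial populations, $k$ messages reach curator accuracy if and only if the updates are $k$-sparse, in the same modular sense, in a polynomial-size dictionary. Moreover, error $n^{1-c}$ can always be improved to curator accuracy with the same $k$.
- **Short descriptions are not enough (Theorem 4).** A random set of $\tilde O(Md^2)$ updates needs $\Omega(d/\log M)$ messages, and this is tight.

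The converse concerns one-round protocols in which all users run the same randomizer. It does not cover protocols whose privacy needs a constant fraction of the population.

## Preliminaries

Updates lie in a subset $\mathbb X$ of the Euclidean unit ball of $\mathbb R^d$. We add and subtract multisets as count vectors, and $|Y|$ counts elements with multiplicity. TV and KL denote total variation distance and relative entropy.

### The Curator Model

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for every event $E$ and all $X,X'$ that differ in one user's update.

Let $\sigma(\epsilon,\delta)$ be a scale at which adding $\mathcal N(0,\sigma^2I_d)$ to a vector of sensitivity $2$ is $(\epsilon,\delta)$-DP. For $\epsilon\le1$ and $\delta\le1/2$, one can take $\sigma=O(\sqrt{\log(1/\delta)}/\epsilon)$. *Curator accuracy* means mean squared error $O(d\log(1/\delta)/\epsilon^2)$ for the sum. We also use basic composition and post-processing (Dwork and Roth 2014).

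### The Shuffle Model

A $k$-message protocol, with $k\ge1$, has a finite message alphabet of any size and a public seed $\omega$ from a finite set. User $i$ independently draws a *report* $S_i=\mathcal R_\omega(x_i)$, which is a multiset of at most $k$ messages. The shuffler may add a *padding*, a random multiset that is independent of the users given $\omega$. The analyzer sees $\omega$ and the sum of all these multisets, and outputs an estimate $\hat z$. Every part of the protocol may depend on $n$.

For independent updates with law $\mu$, the *per-user error* is
$$V=\tfrac1n\,\mathbb E\big\|\hat z-\textstyle\sum_i x_i\big\|^2 .$$
The constant output $n\,\mathbb Ex$ already has $V\le1$.

### Two Standard Tools

Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

The decomposition of Hoeffding (1948) writes a square-integrable function $\Delta$ of independent variables $\xi_1,\dots,\xi_n$ as a sum of orthogonal terms $\Delta_I$, $I\subseteq[n]$. For every $J$, it satisfies $\mathbb E[\Delta\mid(\xi_i)_{i\in J}]=\sum_{I\subseteq J}\Delta_I$.

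## Sparsification Framework

**Trust Boundaries.** We measure how much company a report needs in order to be private.

**Definition 2.** An *$(\epsilon,\delta)$-cover of size $M$* for $\mathcal R$ is a random multiset $Z$ with $|Z|\le M$, independent of the user given $\omega$, such that $x\mapsto(\omega,\mathcal R_\omega(x)+Z)$ is $(\epsilon,\delta)$-DP on $\mathbb X$.

Suppose a protocol pads with at most $M_0$ dummies and stays private when only $t$ users take part. Fixing the updates of $t-1$ of them gives a cover of size $M_0+(t-1)k$. The definition thus applies both to padding shufflers and to protocols that tolerate dropouts or collusion.

**Dictionaries.** A *dictionary* is a finite set $D\subset\mathbb R^d$ of *atoms*. Given $k$ and a modulus $\Lambda$, put
$$\mathrm{dist}(x)=\min\big\{\|x-h_1-\dots-h_j-\Lambda v\| :\ 0\le j\le k,\ h_1,\dots,h_j\in D,\ v\in\mathbb Z^d\big\}.$$
The empty sum shows that $\mathrm{dist}(x)\le1$ on $\mathbb X$. Top-$k$ sparsification uses the dictionary of quantized multiples of coordinate vectors.

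**Simple Protocol (SS-Dict).** Add the zero vector to $D$, and let $\eta=\sup_{x\in\mathbb X}\mathrm{dist}(x)$. Given $\epsilon',\delta'\in(0,1)$ and $\iota>0$, set
$$\sigma=\sigma(\epsilon,\delta),\qquad \lambda=\epsilon'/(2k),\qquad U=k+\lceil\lambda^{-1}\ln(4k^2/\delta')\rceil .$$

1. *Encoding.* A user finds a vector $\hat x$ that is congruent modulo $\Lambda$ to a sum of exactly $k$ atoms and has $\|\hat x-x\|=\mathrm{dist}(x)$. It sends the names of these atoms.
2. *Padding.* For each atom $h$, the shuffler adds $z_h$ copies of its name. The $z_h\in\{0,\dots,2U\}$ are independent, with probabilities proportional to $e^{-\lambda|z_h-U|}$. It then draws $\xi\sim\mathcal N(0,(1+\eta)^2\sigma^2I_d)$ and adds one correction message, $\xi-\sum_hz_hh \bmod\Lambda$, rounded to a finite grid with error at most $\iota$.
3. *Analyzing.* The analyzer adds the correction and all named atoms. It reduces the result to $[-\Lambda/2,\Lambda/2)^d$ and clips each coordinate to $[-n,n]$.

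**Theorem 1.** *The padding of SS-Dict is an $(\epsilon+\epsilon',\delta+\delta')$-cover of size $O(|D|\,k\log(2k/\delta')/\epsilon')$. If $\Lambda\ge6n$, the root mean squared error on every dataset is at most*
$$n\eta+(1+\eta)\sigma\sqrt d+\iota .$$
*For independent updates from a known law $\mu$, the term $n\eta$ can be replaced by $(n\,\mathbb E_\mu\mathrm{dist}(x)^2)^{1/2}$.*

*Proof.* Let $c(x)$ be the count vector of a report. Before rounding, the correction equals $(\hat x+\xi)-\sum_h(c_h(x)+z_h)h$ modulo $\Lambda$. The padded report is therefore a function of $\hat x+\xi$ and $c(x)+z$, which have independent noise. The first is $(\epsilon,\delta)$-DP because $\|\hat x\|\le1+\eta$.

For the second, $c(x)-c(x')$ has $\ell_1$ norm at most $2k$ and $\ell_\infty$ norm at most $k$. Except with probability $4k^2e^{-\lambda(U-k)}\le\delta'$, we have $k\le z_h\le 2U-k$ wherever the two vectors differ. Each such outcome is also possible under $x'$, with probability ratio at most $e^{2k\lambda}=e^{\epsilon'}$. Composition gives the privacy claim, and the padding has at most $2U|D|+1$ messages.

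Modulo $\Lambda$, the analyzer obtains $\sum_ix_i+y$, where $y$ is $\sum_i(\hat x_i-x_i)+\xi$ plus the rounding error. If $|y_j|<2n$, coordinate $j$ does not wrap around, and clipping can only help. Otherwise its error is at most $2n\le|y_j|$. So the error is at most $\|y\|$, and the triangle inequality gives the bound. When $\mu$ is known, the analyzer subtracts $n\,\mathbb E(\hat x-x)$ before reducing. ∎

**Optimality of SS-Dict.** SS-Dict has short messages, a deterministic encoder and a linear decoder. Our main theorem shows that these restrictions cost nothing.

**Theorem 2.** *Let a $k$-message randomizer have an $(\epsilon,\delta)$-cover of size $M$, and put $m_0=M+k+1$. Let $0<\beta\le1/2$, $\delta\le\beta/4$, $0<\eta\le1$ and $\Lambda\ge1$. Let $K$ be an integer with*
$$K\ge\max\{100,\ m_0,\ d,\ \Lambda,\ 1/\beta,\ 1/\eta\}.$$
*Suppose that, for some $n\ge K^{140}$, an analyzer has per-user error at most $V\le1$ under $\mu$. Then there are a dictionary $D$ and a set $\mathbb X'$ with $\mu(\mathbb X')\ge1-\beta$ such that*
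$$|D|\le\big\lceil2e^\epsilon\beta^{-1}\ln(2/\beta)\big\rceil\cdot km_0\,(1+k\log_2m_0),\tag{1}$$
$$\big(\mathbb E_\mu[\mathrm{dist}(x)^2\,\mathbf 1_{\mathbb X'}(x)]\big)^{1/2}\le(1+\beta)\sqrt V+\eta .\tag{2}$$

The sparsity equals the number of messages, and (1) does not depend on $n$, $d$, $\Lambda$, $\eta$ or the alphabet. Since $\mathrm{dist}\le1$, (2) gives $\mathbb E_\mu\mathrm{dist}^2\le V+O(\beta+\eta)$. By Theorem 1, SS-Dict then matches this per-user error, apart from its Gaussian noise, for up to $\Lambda/6$ users. We have not optimized the exponent 140.

The next three sections prove Theorem 2. Until the final step, the seed $\omega$ is fixed, $V_\omega$ is the per-user error given $\omega$, and $S=\mathcal R_\omega(x)$ with $x\sim\mu$.

## Values and Tokens

**Intuition.** We first give each report a value $g(S)$ close to the update. The analyzer knows the total value of all $n$ reports only roughly. For a much smaller group, however, the shuffled messages determine the total value almost exactly.

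**Lemma 1.** *There is a function $g$ with $\mathbb E\|g(S)-x\|^2\le V_\omega$ and the following property. Suppose $\Pr[S\in\mathcal E]\ge1/2$ and $2u\le n$, and let $S_1,\dots,S_u$ be independent copies of $S$ conditioned on $\mathcal E$. Then some function $F_u$ satisfies*
$$\mathbb E\big\|F_u(S_1+\dots+S_u)-\textstyle\sum_{i\le u}g(S_i)\big\|^2\le8u^2V_\omega/n .$$

*Proof.* Start with $n$ unconditioned pairs $(x_i,S_i)$. Put $F=\mathbb E[\sum_ix_i\mid\sum_iS_i]$ and $\Delta=F-\sum_ix_i$. Then $\mathbb E\Delta=0$ and $\mathbb E\|\Delta\|^2\le nV_\omega$. By symmetry, $v_j=\mathbb E\|\Delta_I\|^2$ depends only on $j=|I|$, and $\sum_j\binom njv_j\le nV_\omega$.

The quantity $f_u=\mathbb E[F\mid S_1,\dots,S_u]-(n-u)\mathbb Ex$ is a function of $S_1+\dots+S_u$. It satisfies
$$f_u-\sum_{i\le u}x_i=\sum_{I\subseteq[u]}\Delta_I .$$
Let $g=f_1$. Then $\Delta_{\{i\}}=g(S_i)-x_i$, which proves the first claim. Since $\binom uj\le(u/n)^2\binom nj$ for $j\ge2$,
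$$\mathbb E\Big\|f_u-\sum_{i\le u}g(S_i)\Big\|^2=\sum_{j\ge2}\binom ujv_j\le u^2V_\omega/n .$$

Now take $2u$ samples. With probability at least $1/2$, at least $u$ of them lie in $\mathcal E$. Given this event, $f_{2u}$ has mean squared error at most $8u^2V_\omega/n$. Condition further on which samples lie in $\mathcal E$, and on the values of all samples except the first $u$ in $\mathcal E$. Some choice of this conditioning preserves the bound, and the $u$ free samples have the required law. Define $F_u$ by adding the fixed reports to its argument, applying $f_{2u}$, and subtracting their values. ∎

**Challenge.** The value $g(S)$ need not be a sum over messages. A user can attach a common random tag to several messages, and the analyzer can then regroup them and decode the group in any way. Such links may also be implicit, and of any strength.

**Merging Linked Messages.** We find the links greedily. A *token* is a symbol that stands for a nonempty multiset of messages. A *tokenizer* $T$ rewrites each multiset $Y$ of messages as a multiset of tokens that expands back to $Y$.

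**Lemma 2.** *Let $Z$ be the cover and $L_0\ge1$. There are a tokenizer $T$ and weights $\pi(a)\ge0$ with $\sum_a\pi(a)\le k+M$ such that:*

1. *$\Pr[B\subseteq T(S)]\le(kL_0)^{|B|-1}\prod_{a\in B}\pi(a)$ for every token multiset $B$ with $1\le|B|\le k$;*
2. *$\Pr[T(S+Z)\ne T(S)+T(Z)]\le k(k+M)/L_0$.*

*Proof.* Start with the identity map. For the current $T$, put
$$\pi(B)=\Pr[B\subseteq T(S)]+\Pr[B\subseteq T(Z)],\qquad\pi(a)=\pi(\{a\}).$$
Call a multiset $B$ of size $b\in[2,k]$ *linked* if
$$\pi(B)>b!\,L_0^{b-1}\prod_{a\in B}\pi(a),$$
where the product counts multiplicity. While a linked multiset exists, choose a smallest one and create a new token for it. Extend $T$ by a step that replaces as many disjoint copies of $B$ as possible with this token. Then recompute $\pi$.

Each step shortens one of the finitely many possible values of $T(S)$ or $T(Z)$, so the process stops. At that point nothing is linked, and $b!\le k^{b-1}$ gives claim 1. The weights sum to at most $\mathbb E|T(S)|+\mathbb E|T(Z)|\le k+M$. Each step lowers this expected size by at least $\pi(B)$. Hence the values $\pi(B)$, summed over all steps, are at most $k+M$.

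Suppose the identity $T(S+Z)=T(S)+T(Z)$ first fails at the step that merges $B$. After all possible copies of $B$ are removed from each side, the two remainders together must still contain $B$. So, just before this step, $B=B_1+B_2$ for some nonempty $B_1\subseteq T(S)$ and $B_2\subseteq T(Z)$. Neither part is linked, and $S$ is independent of $Z$. This event therefore has probability at most
$$\sum_{c=1}^{b-1}\binom bc\,c!\,(b-c)!\,L_0^{b-2}\prod_{a\in B}\pi(a)\le\frac{k}{L_0}\,\pi(B).$$
Summing over the steps proves claim 2. ∎

**Spread Analysis.** List the tokens of $T(S)$ in a fixed order, and fill the list up to length $k$ with a blank token $\bot$. We call this tuple the *row* of $S$. It determines $S$, so we regard $g$ as a function of rows.

**Definition 3.** A law $P$ on $k$-tuples, with marginals $q_1,\dots,q_k$, is *$L$-spread* if, for every nonempty $C\subseteq[k]$, its marginal on $C$ satisfies $P_C\le L^{|C|-1}\bigotimes_{i\in C}q_i$ pointwise.

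**Lemma 3.** *Let $0<\zeta\le1/(2km_0)$. There is a set $\mathcal E$ with $\Pr[S\notin\mathcal E]\le km_0\zeta$ such that the row of $S$, conditioned on $\mathcal E$, is $(2kL_0/\zeta^2)$-spread.*

*Proof.* Put $\pi(\bot)=1$, so that the weights sum to at most $m_0$. Whenever the remaining rows with entry $a$ in column $i$ have total probability in $(0,\zeta\pi(a))$, delete them. Each pair $(i,a)$ is treated at most once, so the deleted mass is at most $km_0\zeta$. Let $\mathcal E$ be what remains.

After conditioning, every positive marginal satisfies $q_i(a)\ge\zeta\pi(a)$. For $c=|C|\ge2$, Lemma 2 applied to the non-blank entries gives
$$P_C(a_C)\le2(kL_0)^{c-1}\zeta^{-c}\prod_{i\in C}q_i(a_i).$$
This suffices because $c\le2(c-1)$. The case $c=1$ is an equality. ∎

## Additivity by Absorption

In this section $P$ is a finitely supported $L$-spread law, with $L\ge1$. We treat tokens in different columns as different, so a row $\mathbf a=(a_1,\dots,a_k)$ is also a set of $k$ tokens. Let $Y_u$ denote the multiset sum of $u$ independent rows.

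**Intuition.** If $g$ were a sum over tokens, any two lists of rows with the same tokens would have the same total value. We prove an approximate version of this consequence first.

**Definition 4.** The function $g$ is *$(\ell,\rho)$-additive* on a set $\mathcal G$ of rows if, for all $\mathbf a^1,\dots,\mathbf a^\ell,\mathbf b^1,\dots,\mathbf b^\ell\in\mathcal G$,
$$\sum_j\mathbf a^j=\sum_j\mathbf b^j\quad\Longrightarrow\quad\Big\|\sum_jg(\mathbf a^j)-\sum_jg(\mathbf b^j)\Big\|\le\rho .$$

**Challenge.** We need additivity for lists that reuse a few tokens many times. If the alphabet is much larger than $n$, an honest execution may never repeat a token. The accuracy guarantee then says nothing directly about such lists.

**Fresh Partners.** We give each occurrence of a token its own new partners. A *star* at $\mathbf a$ consists of independent rows $E_1,\dots,E_k$, where $E_i$ has law $P$ conditioned on its $i$-th entry being $a_i$. Its partners are $C_{\mathbf a}=\sum_iE_i-\mathbf a$. The next lemma says that, in a large pool, the partners pass for $k-1$ ordinary rows, even to someone who knows $\mathbf a$.

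**Lemma 4.** *Let $s_0\ge k^2$ be an integer and $\theta=2\sqrt{k^2L(1+\ln(2s_0))/s_0}$. There is an integer $s\in(s_0,2s_0]$ such that, for $\mathbf a\sim P$:*

1. *$\mathbb E_{\mathbf a}\,\mathrm{TV}(C_{\mathbf a}+Y_{s-k},\,Y_{s-1})\le\theta$, where $Y_{s-k}$ is independent of the star;*
2. *a star at $\mathbf a$ and $s-k$ independent rows, listed in random order, are within distance $\theta$ of $P^{\otimes s}$.*

*Proof.* Let $W=P/\bigotimes_iq_i$. For an $s\times k$ array $X$ and $\tau\in[s]^k$, let $X_\tau$ take entry $\tau_i$ from column $i$. Let $X\setminus\tau$ be the array left after deleting these entries. Put
$$w(X)=s^{-k}\sum_\tau W(X_\tau).$$
Permuting entries within columns does not change $w$. We compare three ways of marking a tuple in an array.

*Step 1: mark a tuple by weight.* Let $\mathbf Q$ be the law of $(X,\tau)$ when $X\sim P^{\otimes s}$ and $\tau$ is drawn with probability proportional to $W(X_\tau)$.

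If a fixed $\tau$ has $j$ distinct entries, the law of $X_\tau$ is at most $L^{k-j}\bigotimes_iq_i$. Hence $\mathbb EW(X_\tau)\le L^{k-j}$. In a uniform $\tau$, entry $i+1$ repeats an earlier entry with conditional probability at most $i/s$. So, for every $s\ge1$,
$$\mathbb E\,w(X)\le\prod_{i<k}(1+iL/s)\le\exp\!\big(k^2L/(2s)\big).\tag{3}$$

*Step 2: mark a true row.* Permute each column of $X\sim P^{\otimes s}$ independently and uniformly, and call the result $\tilde X$. Let $p_s$ be its density with respect to the array whose entries are independent with marginals $q_i$. Put $H_s=\mathbb E\ln p_s(\tilde X)$. This is a relative entropy, so $H_s\ge0$. Also $p_0=1$ and $H_0=0$.

Let $\tilde{\mathbf P}_s$ mark the positions to which the first row of $X$ moves. Let $\tilde{\mathbf Q}_s$ be the image of $\mathbf Q$ under the permutations. With $\tau$ uniform in the reference measure, their densities are
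$$W(\tilde X_\tau)\,p_{s-1}(\tilde X\setminus\tau)\qquad\text{and}\qquad p_s(\tilde X)\,W(\tilde X_\tau)/w(\tilde X).$$
By Jensen's inequality and (3),
$$\mathrm{KL}(\tilde{\mathbf P}_s\|\tilde{\mathbf Q}_s)=H_{s-1}-H_s+\mathbb E\ln w(X)\le H_{s-1}-H_s+\frac{k^2L}{2s}.$$
Sum over $1\le s\le2s_0$. The $H$ terms telescope to $-H_{2s_0}\le0$, and every divergence is nonnegative. Thus some $s\in(s_0,2s_0]$ has
$$\mathrm{KL}(\tilde{\mathbf P}_s\|\tilde{\mathbf Q}_s)\le\frac{k^2L(1+\ln(2s_0))}{2s_0}.\tag{4}$$
Fix this $s$.

*Step 3: mark the center of a star.* Choose $\tau$ uniformly among tuples with distinct entries. Draw $\mathbf a\sim P$ and a star at $\mathbf a$. Put $E_i$ in row $\tau_i$, and fill the other rows independently from $P$. Call the resulting law of $(X,\tau)$ $\mathbf S$.

With respect to $P^{\otimes s}$ and uniform $\tau$, the density of $\mathbf S$ is $W(X_\tau)\mathbf 1[\tau\text{ distinct}]/\kappa$. Here $\kappa\ge1-k^2/(2s)$ is the probability that a uniform $\tau$ has distinct entries. Therefore
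$$\mathrm{KL}(\mathbf S\|\mathbf Q)=\mathbb E_{\mathbf S}\ln\frac{w(X)}{\kappa}\le\ln\mathbb E_{\mathbf S}\,w(X)+\frac{k^2}s .$$

To bound the expectation, fix $\tau$ and a second tuple $\tau'$. The entries of $X_{\tau'}$ are of three kinds.

- Any $c$ entries of $\mathbf a$ have joint law at most $L^c$ times the product of their marginals.
- Given $\mathbf a$, any $c$ entries of $E_i$ outside column $i$ obey the same bound, by spreadness on $c+1$ columns. Different $E_i$ are conditionally independent.
- Any $c\ge1$ entries of an ordinary row obey the bound with $L^{c-1}$.

Hence $\mathbb E[W(X_{\tau'})\mid\tau]\le L^J$, where $J$ counts the indexes $i$ with $\tau'_i\in\{\tau_1,\dots,\tau_k,\tau'_1,\dots,\tau'_{i-1}\}$. Averaging over $\tau'$ gives $\mathbb E_{\mathbf S}w(X)\le(1+2kL/s)^k$. Thus
$$\mathrm{KL}(\mathbf S\|\mathbf Q)\le3k^2L/s.\tag{5}$$

*Step 4: compare.* Under $\mathbf Q$, the array has law $P^{\otimes s}$. So (5) and Pinsker's inequality give claim 2.

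For claim 1, keep only the marked tuple and the multiset of unmarked entries. The law $\mathbf S$ becomes that of $(\mathbf a,C_{\mathbf a}+Y_{s-k})$. The law $\tilde{\mathbf P}_s$ becomes that of the independent pair $(\mathbf a,Y_{s-1})$. The laws $\mathbf Q$ and $\tilde{\mathbf Q}_s$ become equal. By (4), (5), Pinsker's inequality and the triangle inequality, the two pairs are within distance $\theta$. Both have $\mathbf a\sim P$, which proves claim 1. ∎

**Additivity Analysis.** For a list $A$ of rows, write $\Sigma A$ for its multiset sum and $g(A)$ for its total value. Say that a function $F$ *errs* on $A$ if $\|F(\Sigma A)-g(A)\|>\rho$.

**Lemma 5.** *Let $s$ and $\theta$ be as in Lemma 4, and let $\gamma<1/4$. Suppose that, for $u=s$ and for $u=\ell(s-1)$, some $F_u$ errs on $u$ independent rows with probability at most $\gamma$. Then $g$ is $(\ell,6\ell\rho)$-additive on a set $\mathcal G$ with $P(\mathcal G)\ge1-8\ell(\theta+\gamma)$.*

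*Proof.* Extend both functions arbitrarily to all multisets. For a row $\mathbf a$, let $A$ be a star at $\mathbf a$ together with $s-k$ independent rows. Let $A'$ be a list of $s-1$ independent rows. Define
$$b(\mathbf a)=\mathrm{TV}(\Sigma A-\mathbf a,\ \Sigma A')+\Pr[F_s\text{ errs on }A]+\Pr[F_s\text{ errs on }(\mathbf a,A')].$$
By Lemma 4, $\mathbb E\,b(\mathbf a)\le\theta+(\gamma+\theta)+\gamma$. Let $\mathcal G=\{\mathbf a:b(\mathbf a)\le1/(4\ell)\}$. Markov's inequality gives the bound on $P(\mathcal G)$.

For $\mathbf a\in\mathcal G$, take an optimal coupling of $\Sigma A-\mathbf a$ and $\Sigma A'$, and extend it to the lists. Except with probability $1/(4\ell)$, the lists $A$ and $(\mathbf a,A')$ have the same sum and $F_s$ errs on neither. In that case
$$\Sigma A-\mathbf a=\Sigma A',\qquad\|g(A)-g(\mathbf a)-g(A')\|\le2\rho.\tag{6}$$

Now fix any $\mathbf a^1,\dots,\mathbf a^\ell\in\mathcal G$, with repetitions allowed. Take independent couplings $(A_j,A_j')$ and put
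$$\Xi=\sum_jg(A_j)-F_{\ell(s-1)}\Big(\sum_j\Sigma A_j-\sum_j\mathbf a^j\Big).$$
The lists $A'_j$ together form $\ell(s-1)$ independent rows. With probability at least $3/4-\gamma>1/2$, (6) holds for every $j$ and $F_{\ell(s-1)}$ does not err on these rows. Then
$$\Big\|\Xi-\sum_jg(\mathbf a^j)\Big\|\le(2\ell+1)\rho .$$

The law of $\Xi$ depends only on the multiset $\sum_j\mathbf a^j$. Indeed, the lists $A_j$ together contain one conditioned row for each occurrence of a token in this multiset, and $\ell(s-k)$ ordinary rows, all independent. Two lists with the same sum thus give two balls of radius $(2\ell+1)\rho$, each of probability above $1/2$ under the same law. The balls intersect, so their centers are within $(4\ell+2)\rho\le6\ell\rho$. ∎

## Extracting the Dictionary

**Intuition.** Privacy forces one padded report to contain plausible reports for many other updates. All of them use the same few tokens. On a small set of tokens, Fourier analysis turns additivity into a dictionary.

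**Lemma 6.** *Let $\mathcal H$ be a nonempty set of rows over $m\ge2$ tokens, and let $g$ be $(\ell,\Lambda/6)$-additive on $\mathcal H$. There is a dictionary with at most $m(1+\log_2|\mathcal H|)$ atoms such that every $\mathbf a\in\mathcal H$ satisfies*
$$\mathrm{dist}(g(\mathbf a))^2\le\frac{d\Lambda^2m\ln(\ell+1)}{4\ell}.$$

*Proof.* Write $\chi(t)=\exp(2\pi\mathrm it)$ and fix a coordinate $c\in[d]$. A sum $Y$ of $\ell$ rows lies in $\{0,\dots,\ell\}^m$, which we identify with $\mathbb Z_{\ell+1}^m$. For each $Y$ attainable from $\mathcal H$, choose one list $A$ with sum $Y$ and put $\psi(Y)=\chi(-g_c(A)/\Lambda)$. Put $\psi=0$ elsewhere.

For independent uniform rows $\mathbf a^j\in\mathcal H$, additivity gives
$$\mathrm{Re}\ \mathbb E\Big[\psi\Big(\sum_j\mathbf a^j\Big)\prod_j\chi\big(g_c(\mathbf a^j)/\Lambda\big)\Big]\ge\cos(\pi/3)=\tfrac12 .$$
By Parseval and Cauchy–Schwarz, the Fourier coefficients of $\psi$ have total absolute value at most $(\ell+1)^{m/2}$. Expand $\psi$ and use independence. Some real function $\varphi_c$ on tokens then satisfies
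$$\Big|\mathbb E\,\chi\Big(g_c(\mathbf a)/\Lambda-\sum_i\varphi_c(a_i)\Big)\Big|^\ell\ge\tfrac12(\ell+1)^{-m/2}\ge(\ell+1)^{-m}.$$

Add a constant to $\varphi_c$ on the first column to make the expectation real and positive. It is then at least $1-m\ln(\ell+1)/\ell$. Also, $1-\cos2\pi t$ is at least $8$ times the squared distance from $t$ to $\mathbb Z$.

Take the atoms $h(a)=\Lambda(\varphi_1(a),\dots,\varphi_d(a))$. Summing over coordinates gives
$$\mathbb E\,\mathrm{dist}(g(\mathbf a))^2\le d\Lambda^2m\ln(\ell+1)/(8\ell).$$
At least half of the rows therefore meet the claimed bound. Remove them and repeat. The union of at most $1+\log_2|\mathcal H|$ dictionaries serves every row. ∎

**Proof of Theorem 2.** Set
$$L_0=K^5,\quad\zeta=K^{-5},\quad L=K^{17},\quad\ell=K^8,\quad s_0=K^{45},\quad\rho=K^{-9},\quad\gamma=K^{-12}.$$

*Good reports.* For each seed, Lemmas 1–3 give $g_\omega$, $T_\omega$ and $\mathcal E_\omega$. The conditioned row is $L$-spread because $2kL_0/\zeta^2\le2K^{16}\le L$. In Lemma 4,
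$$\theta\le2K^{-13}\sqrt{1+\ln(2K^{45})}\le K^{-12}.$$

Suppose that $V_\omega\le K^3$. Both group sizes in Lemma 5 are at most $2K^{53}$, and a sum of rows determines the sum of the reports. Lemma 1 thus provides decoders with mean squared error at most
$$32K^{106}\cdot K^3/K^{140}\le K^{-30}=\gamma\rho^2 .$$
Each errs with probability at most $\gamma$. Lemma 5 gives a set $\mathcal G_\omega$ whose complement has conditional probability at most $16K^{-4}\le K^{-3}$. Since $6\ell\rho=6/K\le\Lambda/6$, the function $g_\omega$ is $(\ell,\Lambda/6)$-additive on $\mathcal G_\omega$. If $V_\omega>K^3$, put $\mathcal G_\omega=\emptyset$. Call a report *good* if its row lies in $\mathcal G_\omega$.

Consider the event that $S$ is good and $T_\omega(S)\subseteq T_\omega(S+Z)$. It can fail through a large $V_\omega$, through claim 2 of Lemma 2, through the deletion in Lemma 3, or through Lemma 5. Each has probability at most $K^{-3}$, and $4K^{-3}\le\beta^2/8$. Call $x$ *regular* if the failure probability given $x$ is at most $\beta/4$. The irregular updates have mass at most $\beta/2$.

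*Use of privacy.* Let $v(x)=\mathbb E[\|g_\omega(S)-x\|^2\mid x]$, so that $\mathbb Ev(x)\le V$. Say that a view $(\omega,Y)$ *serves* $x$ if some good report $S'$ satisfies
$$T_\omega(S')\subseteq T_\omega(Y),\qquad\|g_\omega(S')-x\|\le(1+\beta)\sqrt{v(x)} .$$
By Markov's inequality, the true report violates the second condition with probability at most $(1+\beta)^{-2}\le1-\beta$. For regular $x$, the view $(\omega,\mathcal R_\omega(x)+Z)$ therefore serves $x$ with probability at least $3\beta/4$.

Fix any $x_0\in\mathbb X$. By Definition 2, the view $(\omega,\mathcal R_\omega(x_0)+Z)$ serves each regular $x$ with probability at least
$$e^{-\epsilon}(3\beta/4-\delta)\ge e^{-\epsilon}\beta/2 .$$
Draw $r=\lceil2e^\epsilon\beta^{-1}\ln(2/\beta)\rceil$ independent views of this kind. A regular $x$ is missed by all of them with probability at most $\beta/2$. So we can fix $r$ views that together serve a set $\mathbb X'$ of mass at least $1-\beta$.

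*The dictionary.* For each chosen view, let $\mathcal H$ consist of the rows in $\mathcal G_\omega$ whose entries lie in $T_\omega(Y)\cup\{\bot\}$. Each column has at most $m_0$ possible entries. Hence $|\mathcal H|\le m_0^k$, and we may take $m=km_0\le K^2$.

Apply Lemma 6 to each nonempty $\mathcal H$. Its squared error is at most
$$K^5\ln(K^8+1)/(4K^8)\le K^{-2}\le\eta^2 .$$
The union $D$ of these dictionaries satisfies (1). Every $x\in\mathbb X'$ has $\mathrm{dist}(x)\le(1+\beta)\sqrt{v(x)}+\eta$, and Minkowski's inequality gives (2). ∎

## Evaluations

Our evaluation is analytic. It starts with a worst-case form of Theorem 2.

**Corollary 1.** *In Theorem 2, take $\beta=1/4$ and suppose that the mean squared error is at most $nV$ on every dataset. Then some dictionary has $\mathrm{dist}(x)\le3\sqrt V+3\eta$ for all $x\in\mathbb X$. Its size is at most $1+d\log_2(3/\eta)$ times the bound (1).*

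*Proof.* Take an $\eta$-net inside $\mathbb X$ with at most $(3/\eta)^d$ points, and apply Theorem 2 to the uniform law on it. By (2) and Markov's inequality, at least half of the points have $\mathrm{dist}\le2(\frac54\sqrt V+\eta)$. Remove these points, repeat, and take the union of the dictionaries. Passing from the net to $\mathbb X$ adds $\eta$. ∎

**Comparison with the Curator Model.** Consider update sets $\mathbb X_d$ and a fixed $\epsilon\in(0,1]$. Let $k=k(d)$ and $\delta=\delta(d)\le1/16$, with $k$ and $\log(1/\delta)$ polynomially bounded. Each statement below is read with the prefix: *there are constants $a,c>0$ such that, for every sufficiently large integer $b$ and all $d\ge d_0(b)$.*

**Theorem 3.** *The following are equivalent.*

1. *Some $k$-message protocol for $n=d^b$ users has curator accuracy on every dataset, and its padding is an $(\epsilon,\delta)$-cover of size $d^a$.*
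2. *Some $k$-message protocol for $n=d^b$ users has mean squared error at most $n^{1-c}$ on every dataset, and its randomizer has an $(\epsilon,\delta)$-cover of size $d^a$.*
3. *Some dictionary of at most $d^a$ atoms has $\mathrm{dist}(x)\le d^{-b}$ for all $x\in\mathbb X_d$, with $k$ terms and modulus $d^b$.*

*Proof.* Statement 1 implies statement 2 with $c=1/2$, because the curator's error is bounded by a fixed polynomial in $d$.

Assume statement 2, and fix the exponent $b$ wanted in statement 3. Set $\Lambda=d^b$ and $\eta=d^{-b}/6$. Choose $b'$ so large that $n=d^{b'}$ satisfies $n\ge K^{140}$ and $3n^{-c/2}\le d^{-b}/2$. Corollary 1 gives the required precision. The dictionary size depends on $b$ only through the factor $1+d\log_2(18d^b)$. For large $d$, it is thus at most $d^{a'}$ with $a'$ independent of $b$.

Assume statement 3, and use it with exponent $b+1$. For $n=d^b$ and $d\ge6$, we have $\Lambda\ge6n$ and $n\eta\le1$. Theorem 1, with both privacy parameters split in half and $\iota=1$, gives statement 1. ∎

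**Comparison with Compression.** Without privacy, an update from a list of $N$ vectors costs $\lceil\log_2N\rceil$ bits. The number of shuffled messages can be exponentially larger.

**Theorem 4.** *There are absolute constants $C,c>0$ with the following property. Let $M\ge d\ge45$ and $N\ge CMd^2\log^2M$. Draw $N$ independent uniform points of $\{\pm1/\sqrt d\}^d$, and let $\mu$ be uniform on this list. With probability at least $1-e^{-dN/128}$, every $k$-message protocol with a $(1,1/16)$-cover of size $M$, with $n\ge(3M)^{140}$ users, and with per-user error at most $1/100$ under $\mu$ has*
$$k\ge c\,d/\log M .$$

*Proof.* Let $m=O(Md^2\log M)$ be the bound (1), rounded up, for $k=d$, $\epsilon=1$ and $\beta=1/4$. Put $k_0=\lfloor d/(16\ln(m+1))\rfloor$, and suppose some protocol has $k\le k_0$.

Apply Theorem 2 with $\Lambda=4$, $\eta=1/10$ and $K=3M$. The right side of (2) is $0.225$, so at least half of the list has $\mathrm{dist}\le0.45$. Round the coordinates of the atoms to multiples of $1/(10d^2)$. This moves a $k$-term sum by at most $0.05$. Modulo $4$, there are at most $(40d^2)^{dm}$ rounded dictionaries. One of them has $k_0$-term distance at most $1/2$ from half of the list.

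Now fix a rounded dictionary before drawing the list. It has at most $(m+1)^{k_0}\le e^{d/16}$ sums of at most $k_0$ atoms. For each sum and each coordinate, one of the two values $\pm1/\sqrt d$ is at distance at least $1/\sqrt d$ modulo $4$. A point within $1/2$ of the sum takes that value in at most $d/4$ coordinates. By Hoeffding's inequality, this has probability at most $e^{-d/8}$.

A random point is thus within $1/2$ of some sum with probability at most $e^{-d/16}$. This holds for half of the list with probability at most $2^Ne^{-dN/32}\le e^{-dN/64}$. A union bound over the dictionaries gives $e^{-dN/128}$ once $N\ge128\,m\ln(40d^2)$. Outside this event, every protocol has $k>d/(16\ln(m+1))$. ∎

The bound is tight for large $d$ and $M\ge d^4$. Split the coordinates into blocks of length $\lfloor\frac18\log_2M\rfloor$, and use one atom for each sign pattern on each block. Theorem 1 then gives curator accuracy with $O(1+d/\log M)$ messages and a $(1,1/16)$-cover of size at most $M$. For $M=d^4$, the hard updates can be described by $O(\log d)$ bits and need $\Theta(d/\log d)$ messages.

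The size of the list is also nearly the least possible. Using the list itself as the dictionary gives one message per user with a cover of size $O(N)$.

**Comparison with SS-Topk.** Suppose updates have been sparsified to $k$ coordinates and quantized to $Q$ levels, and have norm at most $1$. The coordinate dictionary has $dQ$ atoms and $\eta=0$. SS-Dict sums these updates with Gaussian-mechanism noise and exactly $k$ messages.

Its padding never reads a report. Indexes can therefore be encrypted along with values, and the decoy indexes of FLAME's SS-Topk protocol are unnecessary. The analysis also avoids amplification by subsampling, whose standard form requires a selection that is independent of the data.

## Conclusion

When the population is polynomially larger than the cover, a one-round shuffle protocol with $k$ messages does no better than $k$-term sparsification in a suitable modular dictionary. The recipe of sparsifying, padding and shuffling is therefore complete in this regime, once the dictionary may be chosen freely. Our extraction of the dictionary is existential and is not claimed to be efficient. We leave open whether the modulus can be removed, and what happens for interactive protocols or for covers comparable in size to the population.

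## Related Works

**Summation in the Shuffle Model.** Scalar summation was studied with one message by Balle et al. (2019), and with several by Balle et al. (2020) and Ghazi et al. (2020), following Ishai et al. (2006). Ghazi et al. (2021) reach nearly curator accuracy for scalars and 1-sparse vectors using dummies that sum to zero. Theorem 1 is a simple adaptation of their idea to a padding shuffler and a general dictionary. Wang et al. (2023) study coordinate-sparse vectors, and Takagi and Liew (2026) study single-message vector protocols.

The closest lower bound is that of Asi et al. (2024) for the unit sphere. They also assign a value to a report by averaging the analyzer over the other users, and they also use privacy to find plausible reports inside one view. They then count those reports. We show that their values have a linear structure.

**Padding and Robustness.** Privacy with few honest users was formalized by Balcer et al. (2021). Murakami, Sei and Eriguchi (2025) obtain private histograms from noise added only by the shuffler. Covers abstract both settings. Bitansky et al. (2025) show that every curator mechanism can be realized in the shuffle model, without the limits on messages and cover imposed here.

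**Equivalence Theorems.** Edmonds, Nikolov and Ullman (2020) show that factorization mechanisms are nearly optimal for linear queries in the non-interactive local model. In streaming, Li, Nguyen and Woodruff (2014) and Hosseini, Lovett and Yaroslavtsev (2019) reduce general algorithms to linear sketches, and Lemma 6 is in the spirit of the latter's Fourier argument. Those reductions use streams longer than the universe, and such equivalences can fail for short streams (Kallaugher and Price 2020). Our alphabet may be far larger than the population, which is why Lemmas 2–5 are needed.

**Techniques.** The variance calculation in Lemma 1 is the one behind the maximal correlation of partial sums (Dembo, Kagan and Shepp 2001). The merging in Lemma 2 is modeled on byte-pair encoding (Gage 1994). Definition 3 is a variant of the spread condition for hypergraph thresholds (Frankston et al. 2021). Comparing planted and unplanted laws under such a condition appears in Mossel et al. (2022). Definition 4 is an approximate Freiman homomorphism.
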